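# From the Sum of Opinions to Controversy: Nearly Tight Approximation Guarantees for Viral Marketing

Claude

*Autonomous unpublished manuscript*

## Abstract

Viral content changes the opinions of the users it reaches, and these users then affect their peers. Tu and Neumann modelled this process by combining independent cascades with Friedkin–Johnsen dynamics. For marketing campaigns with $k$ seeds, they gave a $(1-1/e-\eta)$-approximation for the sum of opinions. For controversy and disagreement–controversy, their guarantees depend on the data.

We extend their theorem to all nonnegative indices of degree $p\in[1,2]$, such as the sum of the $p$-th powers of the opinions, with the worst-case ratio
$$\big((1-1/e)^p-\eta\big)\,k^{1/p-1}.$$
The case $p=1$ is their theorem. The case $p=2$ gives the ratio $0.399/\sqrt k$ for controversy and disagreement–controversy, where the earlier method can be as bad as $O(1/k)$. We also prove that, for every $p\in(1,2]$, our ratio is optimal up to a factor $\operatorname{polylog}k$ under the randomized Exponential Time Hypothesis.

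## 1 Introduction

A campaign in an online social network acts in two ways. Its content travels from user to user and persuades some of them. The persuaded users then shift the opinions of their neighbors, including neighbors who never saw the content. The *spread–acknowledge model* of Tu and Neumann [18] captures both effects. It leads to the problem of choosing $k$ seed users so as to maximize an index of the final opinions.

The main theorem of [18] is a $(1-1/e-\eta)$-approximation for the sum of opinions under marketing campaigns. This constant cannot be raised, because the problem contains maximum coverage [9, 12]. However, the theorem covers only a linear index. For two quadratic indices, controversy and disagreement–controversy, the objective is neither submodular nor supermodular, and [18] obtains a ratio that depends on the instance. This leaves two questions:

1. *Does the guarantee for the sum of opinions extend to nonlinear indices?*
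2. *What is the best worst-case ratio for such indices?*

**Our contributions.** We define indices of degree $p\in[1,2]$. The sum of opinions has degree 1, and the two quadratic indices above have degree 2. For every such index we give a polynomial-time algorithm with ratio $((1-1/e)^p-\eta)k^{1/p-1}$ (Theorem 3). The guarantee holds for the *increase* of the index, and hence also for the index itself. It needs no assumption on the graph, the cascade probabilities or the innate opinions.

Next, we show that the exponent $1/p-1$ is the right one. For every $p\in(1,2]$, improving our ratio by more than a polylogarithmic factor in $k$ would refute the randomized Exponential Time Hypothesis (Theorem 8). Under this hypothesis, the best ratio for controversy and for disagreement–controversy is therefore $\tilde\Theta(1/\sqrt k)$.

| Index | Ratio in [18] | Our ratio | Our hardness bound |
|---|---|---|---|
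| Sum of opinions | $1-1/e-\eta$ | $1-1/e-\eta$ | known to be tight |
| $\sum_u z_u^p$, $1<p<2$ | not treated | $((1-1/e)^p-\eta)k^{1/p-1}$ | $k^{1/p-1}\operatorname{polylog}k$ |
| Controversy, disagreement–controversy | data-dependent, $O(1/k)$ in the worst case | $0.399/\sqrt k$ | $\operatorname{polylog}(k)/\sqrt k$ |

As a by-product, we obtain a guarantee for polarizing campaigns (Corollary 7), a setting left open in [18]. All proofs are in the appendix.

## 2 Related work

The model of [18] builds on Friedkin and Johnsen [10] and on Kempe, Kleinberg and Tardos [12]. For classical influence maximization, Seddighin [16] and Zhang [21] recently obtained the ratio $1-1/e-\eta$ in nearly linear time for every budget. These results improve the running time for a linear objective, whereas we enlarge the class of objectives.

Non-submodular cascade objectives are often handled with the sandwich method of Lu, Chen and Lakshmanan [13], as in [18, 20]. Tu, Neumann and Gionis [19] approximate disagreement and polarization when a linear number of opinions is changed directly, without a cascade. Barman, Fawzi and Fermé [3] give tight ratios for concave coverage objectives. Our objectives are convex in the vector of reached users.

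The closest algorithmic idea is due to Chan, Papailiopoulos and Rubinstein [5], who obtain the ratio $1/\sqrt k$ for sparse PCA by truncating the columns of the input matrix. Our second phase likewise linearizes the objective at a single seed. In addition, we must handle random and overlapping cascades, nonzero innate opinions and degrees below 2.

Our reduction follows Dinur and Manurangsi [8] in using satisfying assignments of random sets of clauses as labels; see also [14]. In our setting, agreement is tested on sets whose density is polynomially small in $k$, and one set may carry many assignments. We analyze this situation with a percolation lemma. Its proof uses the standard techniques of expander decomposition [11] and sprinkling [1, 2].

## 3 Preliminaries

Let $G=(V,E,w)$ be an undirected graph with $n$ nodes, positive edge weights and Laplacian $L$. Put $A=(I+L)^{-1}$. Logarithms are to base 2.

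**Friedkin–Johnsen model.** Innate opinions $s\in[0,1]^n$ lead to the equilibrium opinions $z=As$. The *sum of opinions* is $\sum_u z_u$, the *controversy* is $\sum_u z_u^2$, and the *disagreement–controversy* is $s^\top As$.

**Spread–acknowledge model.** We use the description by possible worlds from [18]. The model has edge probabilities $p_{uv}$ and parameters $\varepsilon,\delta\in(0,1]$. In a random world $g$, each directed edge $(u,v)$ is independently labelled *spread* with probability $\delta p_{uv}$, *acknowledge* with probability $(1-\delta)p_{uv}$, and *ignore* otherwise. A path is *live* if its last edge is labelled spread or acknowledge and all its other edges are labelled spread.

Let $X_g(v)$ consist of $v$ and the endpoints of the live paths from $v$. For a seed set $S$, the users who adjust their innate opinions form the set $X_g(S)=\bigcup_{v\in S}X_g(v)$. We write $\hat s$ for the adjusted innate opinions.

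- In a *marketing campaign*, an adjusting user $u$ raises $s_u$ by $d_u=\min\{\varepsilon,1-s_u\}$.
- In a *polarizing campaign* with threshold $\tau$, she does so if $s_u\ge\tau$. Otherwise she lowers $s_u$ by $\min\{\varepsilon,s_u\}$.

Campaigns are marketing campaigns unless stated otherwise. With $\odot$ denoting the entrywise product, we write
$$x_g(S)=d\odot\mathbf 1_{X_g(S)},\qquad x_g(v\mid T)=d\odot \mathbf 1_{X_g(v)\setminus X_g(T)}.$$

**Greedy algorithm.** For a coverage function with nonnegative element weights, $k$ greedy steps achieve a $1-1/e$ fraction of the maximum over sets of size $k$ [15].

## 4 Network indices of degree $p$

An *index of degree $p\in[1,2]$* is a function on $\mathbb R^n_{\ge0}$ of the form
$$\mathcal I(s)=\sum_j (a_j^\top s)^p,\qquad a_j\in\mathbb R^n_{\ge0},$$
whose value and gradient can be computed in polynomial time. The sum may have exponentially many terms. For simplicity, we count arithmetic operations, including real powers, at unit cost.

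**Lemma 1.** *The power sum $\mathcal S_p(s)=\sum_u (As)_u^p$ is an index of degree $p$. The disagreement–controversy is an index of degree 2.*

Note that $\mathcal S_1$ is the sum of opinions and $\mathcal S_2$ is the controversy. As in [18], we maximize the expected increase of the index. We set
$$\Phi(x)=\mathcal I(s+x)-\mathcal I(s),\qquad F(S)=\mathbb E_g\,\Phi(x_g(S)),\qquad \mathrm{OPT}=\max_{|S|\le k}F(S).$$

Each term of $\Phi$ has the form
$$(b+y)^p-b^p=p\int_0^1 y\,(b+ty)^{p-1}\,dt,\tag{1}$$
with $b=a_j^\top s\ge0$ and $y=a_j^\top x$. Hence $\Phi$ is convex and nondecreasing on $\mathbb R^n_{\ge0}$. Moreover, for $x,x'\ge0$ and $\lambda\ge1$,
$$\Phi(x+x')\ge\Phi(x)+\Phi(x'),\qquad \Phi(\lambda x)\le\lambda^p\,\Phi(x).\tag{2}$$

## 5 Algorithms

We first replace the cascade by a sample (Sec. 5.1) and then give the main algorithm (Sec. 5.2). Afterwards we compare it with the sandwich method (Sec. 5.3) and treat polarizing campaigns (Sec. 5.4).

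### 5.1 Estimating indices

A polynomial number of worlds suffices to estimate $F$ on all seed sets at once.

**Lemma 2.** *Let $\hat F(S)$ be the average of $\Phi(x_g(S))$ over $\lceil n^4\xi^{-2}(k+2)\ln(n+1)\rceil$ independent worlds. With probability at least $1-1/n$, we have $|\hat F(S)-F(S)|\le\xi\,\mathrm{OPT}$ for all $S$ with $|S|\le k$.*

### 5.2 Maximizing network indices

We can now state our main theorem.

**Theorem 3.** *Let $\mathcal I$ be an index of degree $p\in[1,2]$ and let $\eta\in(0,1)$. In time $\operatorname{poly}(n,1/\eta)$ one can compute a set $S$ of at most $k$ seeds such that, with probability at least $1-1/n$,*
$$F(S)\ge\big((1-1/e)^p-\eta\big)\,k^{1/p-1}\,\mathrm{OPT}.$$

A seed set can be valuable because its seeds are individually strong, or because they reinforce each other. The algorithm has one phase for each reason. Its expectations are taken over the sampled worlds.

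> **Algorithm 1: Amplified greedy**
>
> 0. If $k\le7$, try all seed sets. Otherwise put $\mu=k^{1/p}$ and $T_0=\emptyset$.
> 1. For $t=1,\dots,k$, choose $v_t$ maximizing $\mathbb E\,\Phi(x_g(v\mid T_{t-1}))$, and put $T_t=T_{t-1}\cup\{v_t\}$.
> 2. For every $t\in[k]$ and $v\in V$, let $S_{t,v}$ be the result of $k$ greedy steps on
> $$S\mapsto \mathbb E\,\big\langle\nabla\Phi\big(\mu\,x_g(v\mid T_{t-1})\big),\,x_g(S)\big\rangle.$$
> 3. Return the best set among $T_k$ and the sets $S_{t,v}$.

For $p=1$, Step 1 is the usual greedy algorithm. Step 2 takes the new part of one seed's cascade, amplifies it by $\mu$, and weights the users by the gradient at that point. Its objective is a weighted coverage function on pairs of a world and a user.

For the analysis, define
$$\Lambda(y,x)=\int_0^1\langle\nabla\Phi(tx),y\rangle\,dt .$$
This function is linear in $y$ with nonnegative coefficients, and $\Lambda(x,x)=\Phi(x)$. If $S^*$ is optimal, then $T\mapsto\mathbb E\,\Lambda(x_g(T),x_g(S^*))$ is a coverage function with value $\mathrm{OPT}$ at $S^*$. The algorithm does not know this function. The next inequality bounds its marginal gains by quantities that Steps 1 and 2 control.

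**Lemma 4.** *For all $x,y\in\mathbb R^n_{\ge0}$, $\mu\ge e$ and $c\in(0,1]$,*
$$c^{p-1}\Lambda(y,x)\le\frac{\mu^{p-1}}{p}\,\Phi(y)+\frac{p-1}{p\mu}\Big[\Phi(\mu y)+\langle\nabla\Phi(\mu y),\,cx-\mu y\rangle\Big].$$

**Lemma 5.** *For every finite distribution over worlds, Algorithm 1 achieves the ratio $(1-1/e)^p\,k^{1/p-1}$ with respect to that distribution.*

### 5.3 Comparison with the sandwich method

A *community network* consists of *sources*, disjoint cliques called *communities*, and *links* from sources to community nodes. Clique edges have weight $3n^2$ and links have weight $1/(3n^2)$. We set $p_{uv}=1$ if $u$ is a source linked to $v$, and $p_{uv}=0$ otherwise. Thus the adjusting users are exactly the seeds and the nodes linked to seeded sources. Let $\Pi$ be the matrix that averages a vector over each community and leaves the entries of the sources unchanged.

**Lemma 6.** *In a community network, $\|A-\Pi\|_2\le1/n$.*

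For the two quadratic indices, the sandwich method of [18] runs the greedy algorithm on $F$, on a lower bound and on an upper bound. When $s=\sigma\mathbf 1$ with $0<\sigma\le1-\varepsilon$, both bounds are proportional to the expected number of adjusting users.

Let $k\ge2$ and take $k+1$ communities of size $Z$, a large multiple of $k$. Each of $k$ *decoy* sources is linked to $2Z/k$ nodes of its own community. Another $k$ sources are linked to disjoint sets of $Z/k$ nodes in the last community.

All three greedy runs select the decoys, and they obtain the value $4\sigma\varepsilon Z+4\varepsilon^2Z/k+O(k)$. The other $k$ sources achieve at least $\varepsilon^2Z$. For small $\sigma$ and large $Z$, the ratio of the sandwich method therefore approaches $4/k$. In contrast, Theorem 3 guarantees $0.399/\sqrt k$ on every instance.

### 5.4 Polarizing campaigns

Under a polarizing campaign, seeding can decrease the index. The following guarantee concerns the index itself, not its increase.

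**Corollary 7.** *Let $\beta=(1-1/e)^pk^{1/p-1}$. For polarizing campaigns with any threshold and any index of degree $p$, there is a polynomial-time algorithm that with high probability approximates $\max_{|S|\le k}\mathbb E\,\mathcal I(\hat s)$ with ratio $(1-\eta)\beta/(1+\beta^{1/p})^p$. For the sum of opinions, this ratio is $(1-\eta)\frac{e-1}{2e-1}$.*

## 6 Hardness of approximation

The randomized Exponential Time Hypothesis (ETH) implies that no bounded-error algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$.

**Theorem 8.** *There is a constant $C$ such that the following holds under randomized ETH. Fix $p\in(1,2]$ and $\varepsilon,\delta\in(0,1]$. No randomized polynomial-time algorithm for $\mathcal S_p$ achieves the ratio $(\log k)^C\,k^{1/p-1}$ with probability $2/3$ on all instances with sufficiently large $k$. The same holds, with $p=2$, for disagreement–controversy.*

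The hard instances have $s=0$, so the theorem applies both to the index and to its increase.

**Starting point.** We use the quasi-linear PCP theorem [4, 7] in the form of [8, Theorem 6]. There are constants $\zeta,b_0,c_0>0$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with $N=O(m\log^{c_0}m)$ clauses, such that:

- each variable of the output occurs in at most $b_0$ clauses;
- if the input is satisfiable, then so is the output;
- otherwise, every assignment violates more than $\zeta N$ clauses of the output.

We work with the output formula and assume throughout that $N$ is large. Put
$$k=\lceil N^{1/5}\rceil,\qquad q=\lceil k^{1-1/p}\rceil,\qquad \ell=\lceil\log^4k\rceil,$$
$$\alpha=(\log k)^{-c_0-1},\qquad \gamma=\frac{\alpha}{q(\ell+2)},\qquad K=\frac{\log^{12}k}{\alpha}.$$

**Groups and colors.** There are $k$ *groups*, and the *colors* are the pairs in $[q]^2$. Each group independently picks, for every $\rho\in[q]$, a uniformly random color with first coordinate $\rho$. Let $G_\chi\subseteq[k]$ be the set of groups that picked $\chi$.

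A *sample* is a tuple $\mathbf R=(R^0,\dots,R^{\ell+1})$ of independent sets of colors, each containing every color independently with probability $\gamma$. We write $R$ for their union. Every clause $\omega$ draws an independent sample $\mathbf R_\omega$ and is *assigned* to all colors in $R_\omega$. Let $V_\chi$ be the set of variables of the clauses assigned to $\chi$. A group *owns* the clauses assigned to its $q$ colors.

**Labels and cells.** A *label* is a pair $(i,a)$, where $i$ is a group and $a$ is an assignment to the variables of the clauses owned by $i$ that satisfies all these clauses. For each of the $q$ colors $\chi$ of $i$, the label *restricts* to the *cell* $(\chi,a|_{V_\chi})$, which has color $\chi$. Only pairs that arise in this way are cells.

For a set $S$ of labels and a cell $x$, let $n_S(x)$ be the number of groups that have a label in $S$ restricting to $x$. Define
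$$\operatorname{val}(S)=\sum_x n_S(x)^p.$$
In the final network, labels will become sources and cells will become communities.

**Lemma 9.** *With probability $1-o(1)$, the following hold.*

1. *Every group owns at most $2\alpha N$ clauses.*
2. *$|G_\chi|\le2k/q$ for every color $\chi$.*
3. *For every $U\subseteq[k]$ and every set $\mathcal T$ of colors,*
$$\sum_{\chi\in\mathcal T}|U\cap G_\chi|\le 6|U||\mathcal T|/q+3(|U|+|\mathcal T|)\log k.$$

**From a large value to an assignment.** Consider a loopless edge-weighted graph with at most $k^2$ vertices, each of which has a color. We call it *rich* if

- for every vertex and every color, the edges from that vertex to vertices of that color have total weight at most 1, and
- its average weighted degree is at least $4\gamma^{-1}\log^5k$.

For $h\in[k]$, put $\theta_h=12h/q+6\log k$.

**Lemma 10.** *Suppose that the properties in Lemma 9 hold, that $|S|\le k$, and that $\operatorname{val}(S)\ge Kkq$. Then there is a rich graph on a set of cells in which any two adjacent cells are restrictions of a common label. For some $h\in[k]$, all its weights lie in $\{0,1/\theta_h,\dots,k/\theta_h\}$.*

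The next lemma lets each clause pick a cell on its own, in such a way that two clauses are likely to pick consistent cells. The difficulty is that all vertices of one color are sampled together.

**Lemma 11.** *For every rich graph $H$, there is a partial map $\operatorname{root}_H$ that sends a sample $\mathbf R$ to a vertex with color in $R$ and has the following property. For independent samples $\mathbf R$ and $\mathbf R'$, with probability $1-O(1/\log k)$, both roots are defined and are joined by a path whose vertices all have colors in $R\cup R'$.*

Together, these lemmas give the gap behind Theorem 8.

**Lemma 12.** *If the formula is satisfiable, then some set of $k$ labels has value at least $kq\cdot k^{1-1/p}/2$. Otherwise, with probability $1-o(1)$, every set of at most $k$ labels has value less than $Kkq$.*

## 7 Conclusions

We extended the guarantee of Tu and Neumann from the sum of opinions to all indices of degree at most 2. Under randomized ETH, the resulting dependence on $k$ is optimal up to polylogarithmic factors.

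Several questions remain. Our algorithm runs in polynomial time, but it is far from linear time. In our hard instances $k$ is much smaller than $n$, so better ratios may be possible for large budgets. Finally, polarization, disagreement and internal conflict are not covered, because their matrices have negative entries.

## A Overview of the appendix

Secs. B.1–B.7 prove the algorithmic results. Secs. B.8–B.12 prove the hardness result.

## B Omitted proofs

### B.1 Proof of Lemma 1

Let the weight $w(\mathcal F)$ of a forest be the product of its edge weights. The matrix-forest theorem [6] states that $\det(I+L)\,A_{uv}$ is the total weight of the rooted spanning forests in which $u$ lies in the tree rooted at $v$. Summing over the choices of the other roots gives
$$A=\frac1{\det(I+L)}\sum_{\mathcal F}w(\mathcal F)\sum_{B}\Big(\prod_{B'\ne B}|B'|\Big)\mathbf 1_B\mathbf 1_B^\top .$$
Here $\mathcal F$ ranges over unrooted spanning forests, and $B,B'$ range over the vertex sets of the trees of $\mathcal F$.

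In particular, the rows of $A$ are nonnegative, which proves the first claim. Also, $s^\top As$ is a nonnegative combination of the squares $(\mathbf 1_B^\top s)^2$, which proves the second. In both cases, values and gradients are computed directly from $A$. ∎

### B.2 Proof of Lemma 2

A seed adjusts its own opinion, so $\mathrm{OPT}\ge\Phi(d_ue_u)$ for every $u$. By convexity and (2),
$$0\le\Phi(x_g(S))\le\Phi(d)\le\frac1n\sum_u\Phi(nd_ue_u)\le n^2\,\mathrm{OPT}.$$
With $M$ worlds, Hoeffding's inequality bounds the failure probability for one set by $2\exp(-2M\xi^2/n^4)$. A union bound over at most $(n+1)^k$ sets finishes the proof. ∎

### B.3 Proof of Theorem 3

Run Algorithm 1 on the sample of Lemma 2 with $\xi=\eta/(2k)$. Let $\beta=(1-1/e)^pk^{1/p-1}$ and let $S^*$ maximize $F$. By Lemma 5, the output $S$ satisfies
$$F(S)\ge\hat F(S)-\xi\,\mathrm{OPT}\ge\beta\hat F(S^*)-\xi\,\mathrm{OPT}\ge(\beta-\eta/k)\,\mathrm{OPT}.$$
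The ratio follows because $1/k\le k^{1/p-1}$. The algorithm performs $nk+1$ greedy runs on a sample of polynomial size, or enumerates $O(n^7)$ sets. ∎

### B.4 Proof of Lemma 4

For $p=1$, both sides equal $\Phi(y)$. So let $r=p-1\in(0,1]$. Both sides are sums over the terms of $\mathcal I$. We may therefore assume that $x$ and $y$ are scalars and that $\Phi(y)=(b+y)^p-b^p$. If $y=0$, the left side is zero and the right side is nonnegative. Let $y>0$.

Put $\psi_t(x)=(b+tx)^r$. By (1),
$$\Phi(y)=p\int_0^1y\psi_t(y)\,dt,\qquad \Lambda(y,x)=p\int_0^1y\psi_t(x)\,dt.$$
Fix $t\in(0,1]$, and write $\psi=\psi_t$ and $\phi(y)=y\psi(y)$. Since $c^r\psi(x)\le\psi(cx)$, it suffices to prove that, for all $z\ge0$,
$$y\psi(z)\le\frac{\mu^r}{p}\phi(y)+\frac{r}{p\mu}\big[\phi(\mu y)+\phi'(\mu y)(z-\mu y)\big].\tag{3}$$

Set $u=z/(\mu y)\ge0$ and $\vartheta=t\mu y/(b+t\mu y)\in(0,1]$. Divide (3) by $y\psi(\mu y)$. By concavity of the $r$-th power, the left side becomes
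$$(1+\vartheta(u-1))^r\le1+r\vartheta(u-1).$$
The first term on the right becomes
$$\frac1p\big((1-\vartheta)\mu+\vartheta\big)^r\ge\frac1p\big((1-\vartheta)\mu^r+\vartheta\big)\ge\frac{1+r(1-\vartheta)}p,$$
where we used $\mu^r\ge e^r\ge1+r$. Since $\phi'(\mu y)=(1+r\vartheta)\psi(\mu y)$, the second term on the right becomes $\frac rp[1+(1+r\vartheta)(u-1)]$. Finally,
$$\frac{1+r(1-\vartheta)}p+\frac rp\big[1+(1+r\vartheta)(u-1)\big]-\big[1+r\vartheta(u-1)\big]=\frac{r(1-\vartheta)u}{p}\ge0.$$
This proves (3). ∎

### B.5 Proof of Lemma 5

We take $F$ and $\mathrm{OPT}$ with respect to the given distribution and omit the subscript $g$. We may assume $k\ge8$, so that $\mu\ge\sqrt8>e$. Let $c=1-1/e$, let $S^*$ be optimal, and let $B$ be the value of the output.

Let $\Delta_t$ be the maximum found in round $t$ of Step 1. Since $x(T_k)=\sum_tx(v_t\mid T_{t-1})$, inequality (2) gives
$$\sum_{t=1}^k\Delta_t\le F(T_k)\le B.\tag{4}$$

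Fix $t$ and $v$, and let $y=x(v\mid T_{t-1})$. The greedy guarantee in Step 2, followed by convexity of $\Phi$, gives
$$\begin{aligned}
\mathbb E\big[\Phi(\mu y)+\langle\nabla\Phi(\mu y),c\,x(S^*)-\mu y\rangle\big]
&\le\mathbb E\big[\Phi(\mu y)+\langle\nabla\Phi(\mu y),x(S_{t,v})-\mu y\rangle\big]\\
&\le F(S_{t,v})\le B.
\end{aligned}$$
By Lemma 4, we obtain for every $v\in V$
$$\mathbb E\,\Lambda\big(x(v\mid T_{t-1}),x(S^*)\big)\le U_t:=c^{1-p}\Big[\frac{\mu^{p-1}}p\Delta_t+\frac{p-1}{p\mu}B\Big].\tag{5}$$

In every world we have, coordinatewise,
$$x(S^*)\le\sum_{i<t}x(v_i\mid T_{i-1})+\sum_{v\in S^*}x(v\mid T_{t-1}).$$
Apply $\Lambda(\cdot,x(S^*))$, take expectations and use (5). This yields $\mathrm{OPT}\le\sum_{i<t}U_i+kU_t$. Equivalently,
$$\mathrm{OPT}-\sum_{i\le t}U_i\le\Big(1-\frac1k\Big)\Big(\mathrm{OPT}-\sum_{i<t}U_i\Big).$$
By induction, $\sum_{t\le k}U_t\ge c\,\mathrm{OPT}$.

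On the other hand, $\mu^{p-1}=k/\mu=k^{1-1/p}$. So (4) gives $\sum_{t\le k}U_t\le c^{1-p}k^{1-1/p}B$. Therefore $B\ge c^pk^{1/p-1}\,\mathrm{OPT}$. ∎

### B.6 Proof of Lemma 6

Let $W=3n^2$. Write $L=WL_1+L_2/W$, where $L_1$ and $L_2$ are the unweighted Laplacians of the cliques and of the links. Both $A$ and $(I+WL_1)^{-1}$ have norm at most 1. Hence the resolvent identity gives
$$\|A-(I+WL_1)^{-1}\|_2\le\|L_2\|_2/W\le2n/W.$$
The matrix $\Pi$ is the orthogonal projection onto the kernel of $L_1$, and the nonzero eigenvalues of $L_1$ are at least 1. Thus $\|(I+WL_1)^{-1}-\Pi\|_2\le1/W$. The two errors sum to at most $1/n$. ∎

### B.7 Proof of Corollary 7

Obtain $s^+$ and $x_g^+(S)$ from $s$ and $x_g(S)$ by setting to zero the entries of the users with $s_u<\tau$. In every world,
$$s^++x_g^+(S)\le\hat s\le s+\big(s^++x_g^+(S)\big).$$
Let $J(S)=\mathbb E\,\mathcal I(s^++x^+_g(S))$, and let $J^*$ be its maximum over $|S|\le k$. The first inequality shows that $S$ has value at least $J(S)$. The second, together with Minkowski's inequality, shows that the optimum is at most $(\mathcal I(s)^{1/p}+(J^*)^{1/p})^p$.

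The proofs of Lemma 2 and Theorem 3 use only that $s$ and $d$ are nonnegative. We can thus find a set $S$ with $J(S)\ge(1-\eta/3)\beta J^*$, and we can estimate $J(S)$ within a factor $1\pm\eta/3$. Return $S$ if the estimate is at least $\mathcal I(s)$, and return $\emptyset$ otherwise.

Let $M=\max\{J(S),\mathcal I(s)\}$. The returned set has value at least $(1-\eta/3)M$. The optimum is at most $M(1+\beta^{-1/p})^p/(1-\eta/3)$. The ratio follows. ∎

### B.8 Proof of Lemma 9

Given its colors, a group owns each clause independently with probability at most $q(\ell+2)\gamma=\alpha$. Also, $|G_\chi|$ is binomial with mean $k/q\ge\sqrt k/2$. Chernoff bounds and union bounds give properties 1 and 2.

The sum in property 3 is a sum of independent indicators, one for each $(i,\rho)\in U\times[q]$, and has mean $|U||\mathcal T|/q$. Such a sum $Y$ satisfies $\Pr[Y\ge t]\le2^{-t}$ whenever $t\ge6\,\mathbb EY$. There are at most $k^2$ colors. The total failure probability is therefore at most
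$$\sum_{i,j\ge1}k^i\,k^{2j}\,k^{-3(i+j)}=o(1).\qquad∎$$

### B.9 Proof of Lemma 10

*Step I: Cells of equal size.* At most $kq\le k^2$ cells have $n_S(x)\ge1$. Split them into at most $2\log k$ classes of the form $h\le n_S(x)<2h$, where $h$ is a power of two. Some class $\mathcal X$ satisfies $|\mathcal X|h^p\ge Kkq/(8\log k)$. Property 2 gives $h^{p-1}\le(2k/q)^{p-1}\le2q$. Consequently,
$$\bar d:=\frac{h|\mathcal X|}k\ge\frac{Kq}{8h^{p-1}\log k}\ge\frac K{16\log k},\qquad \theta_h\le7h^{2-p}\log k.\tag{6}$$
For each $x\in\mathcal X$, choose a set $C_x\subseteq S$ of $h$ labels that restrict to $x$ and belong to distinct groups. Let $U_x$ be the set of these groups.

*Step II: Heavy colors.* Call a color $\chi$ *heavy for $x$* if $|U_x\cap G_\chi|>\theta_h$. Let $\mathcal T$ be the set of these colors, and let $Y=\sum_{\chi\in\mathcal T}|U_x\cap G_\chi|$. Property 3 gives
$$Y\le|\mathcal T|\theta_h/2+3h\log k\le Y/2+3h\log k.$$
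Hence $Y\le6h\log k$.

*Step III: The graph.* Consider the ordered triples $(x,a,x')$ with $x,x'\in\mathcal X$ and a label $a\in C_x\cap C_{x'}$. By Cauchy–Schwarz, there are at least $(h|\mathcal X|)^2/k=\bar dh|\mathcal X|$ of them. For fixed $x$, a triple is determined by the color $\chi$ of $x'$ and the group of $a$, and this group lies in $U_x\cap G_\chi$.

Discard a triple if $x=x'$, or if the color of one of its cells is heavy for the other. By Step II, we discard at most $13h|\mathcal X|\log k$ triples. By (6), at least $\bar dh|\mathcal X|/2$ remain.

Give the edge $xx'$ the weight $1/\theta_h$ times the number of remaining triples $(x,a,x')$. This definition is symmetric. The weight from $x$ to a heavy color is zero. The weight from $x$ to any other color $\chi$ is at most $|U_x\cap G_\chi|/\theta_h\le1$. By (6), the average degree is at least
$$\frac{\bar dh}{2\theta_h}\ge\frac{Kq}{112\log^2k}=\frac{\log^{10}k}{112(\ell+2)\gamma}\ge\frac{4\log^5k}\gamma.\qquad∎$$

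### B.10 Proof of Lemma 11

The proof has four steps. We pass to an expander, run a random walk that may move only out of sampled vertices, show that this walk still mixes, and join two such walks.

*Step I: An expanding subgraph.* Let $H$ have $\nu\le k^2$ vertices and average degree $\Delta$. Put $\varphi=1/(16\log k)$. Start with $H$ as a single piece, and apply the following operations as long as possible. Degrees and volumes refer to the current piece.

- Delete a vertex of degree less than $\Delta/4$.
- Split a piece along a cut $(U,U')$ of weight less than $\varphi\min\{\operatorname{vol}U,\operatorname{vol}U'\}$.

Deletions remove total weight at most $\Delta\nu/4$. Charge each cut to the side with fewer vertices, so that each vertex on that side pays at most $\varphi$ times its original degree. A vertex pays at most $\log\nu$ times. So the cuts remove weight at most $\varphi\Delta\nu\log\nu\le\Delta\nu/8$.

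The total weight was $\Delta\nu/2$, so some piece survives. It has conductance at least $\varphi$ and minimum degree at least $D:=\gamma^{-1}\log^5k$. From now on we work in this piece.

Let $P$ be its random walk matrix and $\pi$ the stationary distribution. Norms and inner products refer to $L^2(\pi)$, where $P$ is self-adjoint. Cheeger's inequality [17] bounds the second eigenvalue of $P$ by $1-\varphi^2/2$. With $Q=(I+P)/2$ and $\lambda=\varphi^2/4$, it follows that
$$\|Qf\|^2\le(1-\lambda)\|f\|^2\quad\text{whenever }\langle f,1\rangle=0.$$

Let $1_\chi$ be the indicator of the vertices of color $\chi$. Richness gives
$$P1_\chi\le1/D\quad\text{pointwise}.\tag{7}$$
Thus every color has $\pi$-measure at most $1/D$. Moreover, degrees lie between 1 and $k^2$, so $\pi(x)\ge k^{-4}$ for all $x$. By Cauchy–Schwarz and (7), every $f$ satisfies $(P(1_\chi f))^2\le D^{-1}P(1_\chi f^2)$ pointwise. Therefore
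$$\sum_\chi\|P(1_\chi f)\|^2\le\|f\|^2/D.\tag{8}$$

*Step II: A walk through sampled colors.* Fix an order of the vertices. Let $x_0=\operatorname{root}_H(\mathbf R)$ be the first vertex of the piece whose color lies in $R^0$. The piece has at least $D$ colors, so the root exists except with probability $e^{-\gamma D}$. Condition on $R^0$ and assume that the root exists.

Let $\xi_t(x)=1/\gamma$ if the color of $x$ lies in $R^t$, and let $\xi_t(x)=0$ otherwise. Define
$$f_0=\frac{P1_{\{x_0\}}}{\pi(x_0)},\qquad f_t=\tfrac12f_{t-1}+\tfrac12P(\xi_tf_{t-1})\quad(1\le t\le\ell).$$
Two facts follow by induction on $t$.

- (a) Every vertex in the support of $f_t$ has a neighbor in the component of $x_0$ in the subgraph induced by the colors $R^0\cup\dots\cup R^t$.
- (b) We have $f_t=Pg_t$ for some $g_t\ge0$.

For (a), note that a new vertex of the support is adjacent to a vertex $x$ in the support of $f_{t-1}$ whose color lies in $R^t$. Such an $x$ belongs to the component.

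Put $m_t=\langle f_t,1\rangle$. By (b) and (7), $\langle f_t,1_\chi\rangle\le m_t/D$ for every color $\chi$.

*Step III: The walk mixes.* Let $\kappa=1/(\gamma D)=\log^{-5}k$, and write $f_t=Qf_{t-1}+e_t$. Given the past, $e_t$ is a linear combination of the functions $P(1_\chi f_{t-1})$. Its coefficients are independent, have mean zero and have variance at most $1/\gamma$. Let $\mathbb E_t$ denote expectation given the past. By (8) and Step II,
$$\mathbb E_t\|e_t\|^2\le\kappa\|f_{t-1}\|^2,\qquad \mathbb E_t\langle e_t,1\rangle^2\le\frac1\gamma\sum_\chi\langle f_{t-1},1_\chi\rangle^2\le\kappa\, m_{t-1}^2 .$$
Hence $\mathbb Em_t=1$ and $\mathbb Em_t^2\le(1+\kappa)^\ell\le1+2\ell\kappa\le2$.

Let $v_t=\mathbb E\|f_t-m_t\|^2$. Since $\mathbb E_te_t=0$ and $\kappa\le\lambda/2$,
$$v_t\le(1-\lambda)v_{t-1}+\kappa\,(v_{t-1}+\mathbb Em_{t-1}^2)\le(1-\lambda/2)\,v_{t-1}+2\kappa.$$
We have $v_0\le1/\pi(x_0)\le k^4$ and $\lambda=\Theta(\log^{-2}k)$. Therefore
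$$\mathbb E\|f_\ell-1\|^2=v_\ell+\mathbb E(m_\ell-1)^2\le k^4e^{-\lambda\ell/2}+\frac{4\kappa}\lambda+2\ell\kappa=O(1/\log k).$$
Let $Y$ be the support of $f_\ell$. Then $1-\pi(Y)\le\|f_\ell-1\|^2$. By Markov's inequality, $\pi(Y)\ge3/4$ with probability $1-O(1/\log k)$.

*Step IV: Joining the roots.* Define $Y'$ from $\mathbf R'$ in the same way. With probability $1-O(1/\log k)$, we have $\pi(Y\cap Y')\ge1/2$. In that case $Y\cap Y'$ contains at least $D/2$ colors. The set $R^{\ell+1}$ is independent of $Y$ and $Y'$. So, except with probability $e^{-\gamma D/2}$, it contains the color of some vertex of $Y\cap Y'$. By (a), this vertex joins the components of the two roots. ∎

### B.11 Proof of Lemma 12

Suppose first that the formula is satisfiable. Restricting one satisfying assignment to each group gives $k$ labels. Since $\sum_\chi|G_\chi|=kq$, convexity and $q\le2k^{1-1/p}$ show that their value is
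$$\sum_\chi|G_\chi|^p\ge q^2(k/q)^p=kq\,(k/q)^{p-1}\ge kq\cdot k^{1-1/p}/2 .$$

Now suppose that every assignment violates more than $\zeta N$ clauses. Let $\mathcal H$ be the family of all rich graphs with a vertex set of the form $[\nu]$ and with weights as in Lemma 10. This family does not depend on the random choices, and $|\mathcal H|\le2^{O(k^4\log k)}=2^{o(N)}$.

Fix $H\in\mathcal H$. Call a clause $\omega$ *good* if $\operatorname{root}_H(\mathbf R_\omega)$ is defined and the event of Lemma 11 holds for $\mathbf R_\omega$ and $\mathbf R_{\omega'}$, for every other clause $\omega'$ that shares a variable with $\omega$. The expected number of clauses that are not good is $O(N/\log k)$. Changing one sample changes this number by at most $3b_0$. By McDiarmid's inequality, it exceeds $\zeta N$ with probability $e^{-\Omega(N)}$.

By a union bound, with probability $1-o(1)$, every $H\in\mathcal H$ has at least $(1-\zeta)N$ good clauses and the properties in Lemma 9 hold. Assume this event. Suppose for contradiction that $|S|\le k$ and $\operatorname{val}(S)\ge Kkq$. Identify the graph of Lemma 10 with a member $H$ of $\mathcal H$.

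The root of a good clause $\omega$ is a cell whose color lies in $R_\omega$. It is the restriction of a label of a group that owns $\omega$. Hence it assigns values to the variables of $\omega$ and satisfies $\omega$.

Let two good clauses $\omega$ and $\omega'$ share a variable. Their roots are joined by a path with colors in $R_\omega\cup R_{\omega'}$. Every cell on this path assigns a value to the shared variable. Consecutive cells assign the same value, because they are restrictions of a common label. So the two roots agree on this variable.

The local assignments of the good clauses therefore combine into one assignment. It satisfies at least $(1-\zeta)N$ clauses, which is a contradiction. ∎

### B.12 Proof of Theorem 8

Let $C=c_0+14$, and suppose that an algorithm as in the theorem exists. We decide 3-SAT as follows. Carry out the construction of Sec. 6. Reject if some group owns more than $2\alpha N$ clauses or has no label. Otherwise there are at most $k2^{6\alpha N}=2^{o(m)}$ labels, and we can list them in time $2^{o(m)}$.

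**The network.** Build a community network with $s=0$. It has one source for each label. For each cell $x$, it has a community of $k^2$ nodes $(x,i,j)$ with $i,j\in[k]$. If a label of group $i$ restricts to $x$, then its source is linked to the $k$ nodes $(x,i,1),\dots,(x,i,k)$. The network has size $2^{o(m)}$.

Let $S$ be a set of at most $k$ seeds, and let $S'$ be the set of labels whose sources lie in $S$. Let $X'$ be the set of nodes linked to these sources. The adjusting users form the set $X=X'\cup S$, and $\hat s=\varepsilon\mathbf 1_X$. We have
$$\|\Pi\mathbf 1_{X'}\|_p^p=\sum_xk^2\Big(\frac{n_{S'}(x)}k\Big)^p=k^{2-p}\operatorname{val}(S').$$
Since $\Pi$ is a contraction in $\ell_p$, we also have $\|\Pi\mathbf 1_{X\setminus X'}\|_p\le k^{1/p}$. Lemma 6 gives $\|(A-\Pi)\mathbf 1_X\|_p\le\|(A-\Pi)\mathbf 1_X\|_1\le1$. Hence, for the index $\mathcal S_p$,
$$\Big|\varepsilon^{-1}F(S)^{1/p}-\big(k^{2-p}\operatorname{val}(S')\big)^{1/p}\Big|\le2k^{1/p}.\tag{9}$$
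Lemma 6 also gives $\big|\mathbf 1_X^\top A\mathbf 1_X-\|\Pi\mathbf 1_X\|_2^2\big|\le1$. So (9) holds with $p=2$ for disagreement–controversy as well.

**The decision.** Run the assumed algorithm with budget $k$. Accept if its output $S$ satisfies $\operatorname{val}(S')\ge Kkq$. By Lemma 12, an unsatisfiable formula is accepted with probability $o(1)$.

If the formula is satisfiable, we reject at the start with probability $o(1)$. Otherwise, Lemma 12 and (9) give
$$\mathrm{OPT}=\Omega\big(\varepsilon^p\,k^{2-p}\cdot kq\cdot k^{1-1/p}\big).$$
With probability at least $2/3$, the output then has $F(S)=\Omega(\varepsilon^pk^{2-p}\cdot kq\log^Ck)$. By (9), $\operatorname{val}(S')=\Omega(kq\log^Ck)$. This exceeds $Kkq$, because $K=(\log k)^{C-1}$.

We have decided 3-SAT with bounded error in time $2^{o(m)}$, which contradicts randomized ETH. ∎
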